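# Two Hot Stoves: Fair Redemption Lotteries for Q-Learning Investors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Q-learning investors in a mutual fund redemption game end up redeeming even when fundamentals are strong. We ask whether the fund can correct this without changing the algorithms and without knowing the fundamental. When default leaves nothing to recover, it can. Replace the sure redemption payment with one particular lottery of the same mean. The expected frequency of efficient decisions then tends to one at every fundamental in (0,1) other than the efficient threshold. This holds for every constant learning rate in (0,1), all positive initial values, every exploration rate that decreases to zero, and any behavior of the other investors. We find the exact order of the expected number of mistakes. Among time-invariant contracts with finitely many nonnegative payoffs, we characterize all those with this guarantee. Each must sometimes pay redeemers nothing, and none improves on the lottery's order. Combined with swing pricing, a lottery also serves expected utility maximizers and, at small learning rates, synchronous Q-learners.

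Keywords: Q-learning; hot stove effect; mutual fund redemptions; contract design; swing pricing.
JEL classifications: G23, G28, C73, D83, D86.

## I. Introduction

A fund does not choose the software that its investors run, but it does choose what a redemption pays. Anand, Kazinnik, Leonello, and Panetti (2026), henceforth AKLP, show that the software matters for financial stability. In their redemption game, a string of defaults pushes a Q-learner's estimate of staying below the sure payoff from redeeming, and she never returns. This *hot stove effect* eventually produces a run at every fundamental with positive default risk. Their remedy changes the algorithm by giving it counterfactual payoffs, and it leaves investors moving back and forth between the two equilibria.

We ask whether the fund can do better by changing its contract. The algorithms stay as they are, and the contract may not depend on the fundamental.

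The answer is to make redeeming a hot stove too. Suppose that a share is worth 1 today, and that the fund's project returns $R$ per unit with probability $\theta$ and nothing otherwise. Pay a redeemer $R$ with probability $1/R$, and nothing otherwise. A risk-neutral investor sees the same game as before, with the same multiple equilibria. A Q-learner, however, comes to stay when $\theta>1/R$ and to redeem when $\theta<1/R$, whatever the other investors do. This is the efficient rule.

The reason is that a Q-learner who can be burned by either action ends up comparing losing streaks. She favors the action that pays zero less often, regardless of how much it pays otherwise. Redemptions by others reduce the payoff from staying, but they do not change the probability that it is zero. The lottery therefore removes the coordination problem along with the bias.

We make three contributions. First, we determine the expected number of mistakes up to constant factors, for every nonincreasing exploration schedule. Under the schedule of AKLP, it is of order $T^\rho$ after $T$ episodes. The exponent $\rho<1$ depends only on $\theta$ and $R$.

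Second, we characterize the contracts that guarantee a given threshold, within a class of time-invariant contracts defined below. Fees and swing pricing that leave redeemers a positive payoff never qualify. The lottery is the fastest contract that does. If the fund can make small payments in default, slower contracts qualify that are arbitrarily close to the original one.

Third, we give one safeguard that works for several architectures. Swing pricing combined with a lottery makes the surplus-maximizing action dominant for every investor with strictly increasing utility. For Q-learners who initially value both actions between book value and $R$, it gives a mistake bound that is nearly linear in the inverse learning rate.

These results concern long-run frequencies. We run no simulations and make no claim about any particular training horizon.

**Outline.** Section II discusses earlier work, and Section III sets up the model. Section IV gives the basic result on losing streaks, and Section V applies it to contract design. Section VI concludes. Proofs are in Appendix A.

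## II. Related Literature

The hot stove effect is due to Denrell and March (2001). The closest theoretical result is that of Sarin and Vahid (1999), who show that a greedy learner with a constant learning rate and suitable initial values settles on a maxmin action. Vostroknutov (2012) studies when weighted averaging leads to maxmin rather than expected payoff maximization. The lock-in result of AKLP is of the maxmin kind. That criterion does not rank two actions with the same worst payoff. We show how such a tie is broken, at what rate, and how a designer can use it.

Existing remedies act on the algorithm or on its feedback. Banchio and Mantegazza (2025) study counterfactual updating, Haupt and Narayanan (2022) correct the learner's estimates, and Wang and Wu (2026) select equilibria through the design of exploration. Monderer and Tennenholtz (2004) act on payoffs, but their designer faces rational players and knows which outcome she wants. Our fund does not know which action is efficient. Swing pricing as a remedy for runs is studied by Capponi, Glasserman, and Weber (2020).

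We borrow three ideas. Robbins (1956) proposed switching between two arms after a fixed number of consecutive failures, and our learner behaves like that rule with a number that grows over time. Roth and Malouf (1979) paid subjects in chances of a fixed prize to neutralize risk attitudes, which is the device behind Proposition 4(i). Proposition 4(ii) uses a classical inequality for monotone events (Grimmett, 1999, Theorem 2.38).

## III. Theoretical Framework

### A. The fund

We use the version of Chen, Goldstein, and Jiang (2010) studied by AKLP, with the book value of a share normalized to 1. There are $N$ investors, of whom $A\le N/(1+\lambda)$ are active. Here $\lambda>0$ is the cost of liquidation. The fundamental $\theta\in(0,1)$ is fixed, and $R>1$.

In each episode $t=1,2,\dots$, every active investor redeems or stays. The project then succeeds ($Z_t=1$) with probability $\theta$ or defaults ($Z_t=0$), independently of the past and of current actions. Under the *original contract*, redeeming pays 1. An investor who stays while $w\in\{0,\dots,A-1\}$ others redeem receives $Z_tB(w)$, where

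$$B(w)=R\,\frac{N-w(1+\lambda)}{N-w}>0 .$$

In the efficient equilibrium, investors redeem if $\theta<1/R$ and stay if $\theta>1/R$.

### B. Contracts

A *contract* specifies three finitely supported distributions on $[0,\infty)$ for each $w$. They give the payoff from redeeming, from staying in default, and from staying when the project succeeds. They depend neither on $\theta$ nor on the past. Draws may be correlated across investors.

Call a zero payoff a *loss*. Let $p(w)$, $s_0(w)$ and $s_1(w)$ be the probabilities of a loss under the three distributions. Staying then gives a loss with probability

$$s(\theta,w)=(1-\theta)s_0(w)+\theta s_1(w).$$

### C. Q-learning investors

A Q-learner has initial values $Q_1(a)>0$, a learning rate $\alpha\in(0,1)$, and a nonincreasing exploration schedule $\varepsilon_t\in[0,1]$. In episode $t$ she explores with probability $\varepsilon_t$, using independent private coins, and then picks each action with probability $1/2$. Otherwise she takes the *greedy* action, which has the higher value. Ties are broken by a fixed rule.

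After taking action $a$ and receiving $\pi_t$, she sets

$$Q_{t+1}(a)=(1-\alpha)Q_t(a)+\alpha\pi_t$$

and leaves the other value unchanged. AKLP take $\varepsilon_t=\beta^t$. The other investors may follow any strategies that depend on the past, including on her Q-values.

Given a threshold $\theta_0\in(0,1)$, a *mistake* is redeeming when $\theta>\theta_0$ or staying when $\theta<\theta_0$. Let $M_T$ count her mistakes in the first $T$ episodes. A contract **implements** $\theta_0$ if $\mathbb E M_T/T\to0$ for every $\theta\ne\theta_0$, every Q-learner with $\varepsilon_t\to0$, and every behavior of the others.

Our rates are expressed through

$$\Gamma_\rho(T)=\sum_{t=1}^T\left(\varepsilon_t+\frac1t\right)^{1-\rho},\qquad 0<\rho\le1 .$$

For $\rho<1$, we have $\Gamma_\rho(T)/T\to0$ whenever $\varepsilon_t\to0$. If the schedule is summable, Hölder's inequality shows that $\Gamma_\rho(T)$ is of order $T^\rho$. If $\varepsilon_t=\varepsilon>0$, then $\Gamma_\rho(T)/T\to\varepsilon^{1-\rho}$.

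## IV. Baseline Result: Losing Streaks

Label the two actions $g$ and $b$, and let $n_T$ count the plays of $b$ in the first $T$ episodes. Suppose that all payoffs lie in $\{0\}\cup[\pi_-,\pi_+]$, with $\pi_->0$. Positive payoffs may otherwise be chosen by an adversary. All loss probabilities below are conditional on the past and on the learner's current action.

**Proposition 1:** *Let $0<q_g\le q_b<1$ and $\rho=\log q_b/\log q_g$.*

*(i) Suppose that $q_g<q_b$, that $g$ gives a loss with probability at most $q_g$, and that $b$ does so with probability at least $q_b$. Then $\mathbb E n_T\le C\,\Gamma_\rho(T)$ for all $T$.*

*(ii) Suppose that $g$ gives a loss with probability at least $q_g$, and that $b$ does so with probability at most $q_b$. Then $\mathbb E n_T\ge c\,\Gamma_\rho(T)$ for all large $T$.*

*The constants $c,C>0$ depend only on $q_g$, $q_b$, $\alpha$, the payoff bounds and the initial values.*

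The intuition is as follows. After $k$ consecutive losses, an action's value is within a constant factor of $(1-\alpha)^k$. One positive payoff erases the streak. A greedy learner thus plays, roughly, the action with the shorter current streak, and so keeps the two record streaks nearly equal.

In $n$ trials with loss probability $q$, the record is about $\log n/\log(1/q)$ (Erdős and Rényi, 1970). Equal records mean that $T$ plays of $g$ are matched by about $T^\rho$ plays of $b$. Exploration matters because it erases the long streak that keeps $b$ out of use.

## V. Treatments

### A. A fair redemption lottery

Under the *lottery contract*, redeeming pays $R$ with probability $1/R$ and zero otherwise. Staying pays $Z_tB(w)$, as before. For $\theta\neq\theta_0$, define

$$\rho(\theta,\theta_0)=\min\left\{\frac{\log(1-\theta)}{\log(1-\theta_0)},\ \frac{\log(1-\theta_0)}{\log(1-\theta)}\right\}<1 .$$

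**Proposition 2:** *The lottery contract leaves all expected payoffs unchanged and implements the efficient threshold $1/R$. Let $\theta\ne1/R$ and $\rho=\rho(\theta,1/R)$. For every Q-learner and every behavior of the others,*

$$c\,\Gamma_\rho(T)\le \mathbb E M_T\le C\,\Gamma_\rho(T)\quad\text{for all large }T .$$

*If exploration is summable, then also $M_T/T\to0$ almost surely.*

Suppose that all active investors are Q-learners with summable exploration, possibly with different parameters. The fraction of episodes in which all of them act efficiently then tends to one. In the calibration of AKLP, $R=2$, so the lottery is double or nothing. At $\theta=0.75$, the expected number of inefficient redemptions is of order $\sqrt T$.

The learner is not discovering a best response. When $\theta>1/R$, she comes to stay even if all others redeem and staying has the lower mean. This is why a self-fulfilling run cannot persist.

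The lottery can be bought from a risk-neutral counterparty, or the fund can run it. With $W$ redeemers, the fund draws $X\in\{\lfloor W/R\rfloor,\lceil W/R\rceil\}$ with mean $W/R$ and pays $R$ to $X$ of them at random. Stayers receive $Z_tR\,(N-(1+\lambda)RX)/(N-W)$, which has the original mean. If $(1+\lambda)R\lceil A/R\rceil<N$, as in the AKLP calibration, this is zero only in default, and Proposition 2 holds with the same proof.

### B. All contracts that implement a threshold

**Proposition 3:** *A contract implements $\theta_0$ if and only if there is a number $p$ such that, for every $w$,*

$$p(w)=p,\qquad s_0(w)>s_1(w),\qquad s(\theta_0,w)=p. \tag{1}$$

*In that case $0<p<1$. Moreover, for every $\theta\ne\theta_0$, every Q-learner and every behavior of the others, there is $c>0$ such that $\mathbb E M_T\ge c\,\Gamma_{\rho(\theta,\theta_0)}(T)$ for all large $T$.*

Condition (1) does not involve the size of any positive payoff. It says that redeemers must lose everything exactly as often as stayers do at the threshold. The last assertion shows that no contract implementing $1/R$ improves on the order in Proposition 2.

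**Corollary 1:** *(i) Suppose that stayers receive zero in default and that redeemers always receive a positive amount. Then, at every $\theta\in(0,1)$, the expected frequency of redemption of a Q-learner with $\varepsilon_t\to0$ tends to one.*

*(ii) Suppose that stayers receive zero exactly in default. Among redemption payoffs with mean one that implement $1/R$, every risk-averse investor weakly prefers the lottery of Proposition 2.*

*(iii) For every $\theta_0$ and $\eta>0$, some contract implements $\theta_0$ and differs from the original by at most $\eta$ in the expected absolute value of each payoff.*

The contract in (iii) pays a small amount in most defaults, so it needs a small reserve. Its cost is slow learning. Under any contract satisfying (1), and for $\theta>\theta_0$, the lower bound in Proposition 3 also holds with exponent

$$\frac{\log p}{\log p+\log\frac{1-\theta}{1-\theta_0}}, \tag{2}$$

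which tends to one as the forfeiture probability $p$ tends to zero.

### C. A safeguard for several architectures

The lottery alone does nothing for risk-neutral investors who reason about one another, since their game is unchanged. Full swing pricing helps them. It pays each redeemer the liquidation value $1/(1+\lambda)$ of her share and leaves stayers with $RZ_t$. By Corollary 1(i), however, swing pricing alone does nothing for Q-learners.

The *swing lottery* combines the two. A counterparty converts the liquidation value into a fair lottery that pays $R$ with probability

$$\theta_1=\frac1{R(1+\lambda)},$$

and zero otherwise. Staying pays $RZ_t$. Because redeemers now bear the cost of liquidation, the threshold moves to $\theta_1$. This threshold maximizes total expected payoffs, since a share yields $\theta R$ if kept and $1/(1+\lambda)$ if liquidated.

**Proposition 4:** *Under the swing lottery, let $\theta\ne\theta_1$ and measure mistakes relative to $\theta_1$.*

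*(i) The correct action is strictly dominant for every expected utility maximizer with strictly increasing utility.*

*(ii) The contract implements $\theta_1$. If a Q-learner's initial values lie in $[1,R]$, then for all $T$,*

$$\mathbb E M_T\le C\,\frac{\log(e/\alpha)}{\alpha}\,\Gamma_{\rho(\theta,\theta_1)}(T),$$

*where $C$ depends only on $\theta$, $R$ and $\lambda$.*

*(iii) Consider a synchronous Q-learner, who observes both payoffs and updates both values in every episode. The probability that her greedy action in episode $t$ is a mistake has limit superior at most $\exp(-(\theta-\theta_1)^2/(2\alpha))$.*

Part (ii) matters for small learning rates, because the constant obtained in Proposition 2 grows faster than exponentially in $1/\alpha$. Part (i) covers LLM investors to the extent that they choose dominant actions, as they do in the experiments of AKLP.

### D. Inexact ties

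The lottery contract gives both actions the same worst payoff. With vanishing exploration this tie is essential, by Proposition 3. With constant exploration, an approximate tie is enough.

**Proposition 5:** *In the lottery contract, replace each zero payoff by an arbitrary amount in $[0,f]$, where $0<f\le1$. Let $\varepsilon_t=\varepsilon>0$ and $\theta\ne1/R$. Put $\rho=\rho(\theta,1/R)$ and $\gamma=\log\min\{1-\theta,1-1/R\}/\log(1-\alpha)$. Then*

$$\limsup_{T\to\infty}\frac{\mathbb E M_T}{T}\le C\left(\varepsilon^{1-\rho}+\frac{f^\gamma}{\varepsilon}\right),$$

*where $C$ does not depend on $\varepsilon$ or $f$.*

## VI. Conclusions

The sensitivity to losses that drives Q-learners into a run can also be used to sort them efficiently. Once both actions can pay nothing, the algorithm compares the default probability with the odds posted by the fund. Posting the break-even odds makes its long-run choices efficient, at no expected cost.

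The result also limits what conventional tools can achieve. In the class we study, no contract that always pays redeemers something can guarantee an interior threshold. Contracts that give the same expected payoffs can thus have opposite effects on the stability of a fund held by algorithms.

## Appendix A

Let $U$ bound all payoffs and initial values, so that Q-values remain in $(0,U]$. The *level* of $x\in(0,U]$ is the integer $k\ge0$ with

$$U(1-\alpha)^{k+1}<x\le U(1-\alpha)^k .$$

The level of an action is that of its Q-value. Let $d$ be the level of $\min\{\alpha\pi_-,Q_1(g),Q_1(b)\}$. We use four facts.

* **(F1)** A loss raises the level of the action played by exactly one.
* **(F2)** An action's level is at most $d$ initially and after each positive payoff from it.
* **(F3)** The greedy action has the weakly lower level, and an action with strictly lower level is greedy.
* **(F4)** If an action gives a loss with conditional probability at least $q\in(0,1)$, then from any history the expected number of its plays until $m$ consecutive losses is at most $q^{-m}/(1-q)$.

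For (F4), let $L$ be the current streak, counted from that history, and put $V(L)=(q^{-L}-1)/(1-q)$. Since $qV(L+1)=V(L)+1$, each play raises $V$ by at least one in expectation. Also $V\le V(m)$ until the streak is complete, so optional stopping gives the bound.

Let $K_i$ be the level of $g$ after its $i$th play, with $K_0$ its initial level. If that play never occurs, set $K_i=-1$.

**Lemma A1:** *Let $1\le h_0\le h_1\le\cdots$ tend to infinity. Suppose that, from any history, the expected number of plays of $b$ until its level exceeds $k$ is at most $h_k$. Suppose also that, for some $H>0$ and $\rho\in(0,1)$,*

$$\Pr(K_i\ge k)\le (H/h_k)^{1/\rho}\quad\text{for all }i,k\ge0. \tag{A1}$$

*Then $\mathbb E n_T\le 20H\,\Gamma_\rho(T)/(1-\rho)$.*

**Proof of Lemma A1.** Fix $k\ge0$ and an interval $J\subset\{1,\dots,S\}$ of episodes, and let $E=\sum_{t\in J}\varepsilon_t$. Call an episode *deep* if the level of $g$ exceeds $k$ at its start, and *shallow* otherwise. The expected number of exploratory plays in $J$ is $E$. We count the other plays of $b$ in two groups.

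*Step 1: shallow episodes.* Declare a restart at the beginning of $J$, after each exploratory episode in $J$, and after each play of $g$ in a deep episode of $J$. The expected number of restarts is at most $1+E+\sum_{i<S}\Pr(K_i>k)$.

By (F3), a non-exploratory play of $b$ in a shallow episode requires that $b$ have level at most $k$. Once its level exceeds $k$, the next play of $b$ is exploratory or occurs in a deep episode. In either case, a restart precedes any further play in the present group. Each restart therefore contributes at most $h_k$ plays in expectation.

*Step 2: deep episodes.* Fix $i<S$, condition on the history up to the $i$th play of $g$, and suppose that $K_i=j>k$. Consider the episodes before the next play of $g$. After at most $h_j$ plays of $b$ in expectation, the level of $b$ exceeds $j$. Then $g$ is greedy and is played next with probability at least $1/2$. If it is not, we repeat the argument. These episodes thus contain at most $2h_j$ non-exploratory plays of $b$ in expectation.

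Since $h_k\le h_{K_i}$ when $K_i>k$, the two steps give

$$\mathbb E\,\#\{t\in J: b\text{ is played}\}\le E+h_k(1+E)+3\sum_{i<S}\mathbb E\big[h_{K_i};\,K_i>k\big]. \tag{A2}$$

*Step 3: choice of $k$.* Taking $i=k=0$ in (A1) shows that $H\ge h_0$. Given $y\ge H$, let $k$ be the largest integer with $h_k\le y$. With $h_{-1}=0$, (A1) gives $\Pr(h_{K_i}>z)\le(H/z)^{1/\rho}$ for $z\ge y$. Hence

$$\mathbb E[h_{K_i};K_i>k]\le y(H/y)^{1/\rho}+\int_y^\infty(H/z)^{1/\rho}dz=\frac{y\,(H/y)^{1/\rho}}{1-\rho}.$$

Write $\delta_t=\varepsilon_t+1/t\le2$. Take $J=\{2^m,\dots,2^{m+1}-1\}$, $S=2^{m+1}$ and $y=H(\delta_{2^m}/2)^{-\rho}$. Since $1+E\le2^m\delta_{2^m}$, the right side of (A2) is at most

$$4H\,2^m\delta_{2^m}^{1-\rho}+\frac{6H\,2^m\delta_{2^m}^{1-\rho}}{1-\rho}\le\frac{10H\,2^m\delta_{2^m}^{1-\rho}}{1-\rho}.$$

Because $\delta_t$ is decreasing, $2^m\delta_{2^m}^{1-\rho}\le2\sum_{2^{m-1}<t\le2^m}\delta_t^{1-\rho}$. Summing over all $m\ge0$ with $2^m\le T$ proves the lemma. □

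**Proof of Proposition 1.** *Part (i).* By (F1) and (F4), we may take $h_k=q_b^{-(k+1)}/(1-q_b)$. For $k>d$, (F1) and (F2) show that $K_i\ge k$ requires the last $k-d$ of the first $i$ plays of $g$ to be losses. Hence

$$\Pr(K_i\ge k)\le q_g^{k-d}, \tag{A3}$$

and this is trivial for $k\le d$. Since $q_g=q_b^{1/\rho}$, condition (A1) holds with $H=q_b^{-(d+1)}/(1-q_b)$. Lemma A1 applies.

*Part (ii).* Call $\sum_{t\in J}\varepsilon_t$ the *mass* of an interval $J$. If $\{1,\dots,T\}$ has mass below 1, treat it as a single window. Otherwise, divide it into consecutive windows with masses in $[1,3)$. To do so, close each window when its mass reaches 1, and add any remainder to the last one.

We claim that, for large $T$, each window of length $n$ contains at least $c'n^\rho$ plays of $b$ in expectation. Here $c'>0$ does not depend on the window.

Let $n_0\ge12$ be a large constant, and take $T>n_0$. A window with $n\le n_0$ has mass at least 1, so exploration alone gives at least $1/2$ expected plays of $b$. This suffices for such windows.

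Now let $n>n_0$. Split the window into a first half of length $\lceil n/2\rceil$ and a second half, which has length at least $n/3$. Let $\sigma$ be the first episode of the window at whose start $b$ has level at most $d$. Let $G$ be the event that $\sigma$ comes no later than the first episode of the second half.

If the mass is below 1, then $\sigma=1$ by (F2). Otherwise, the first half has mass at least $1/2$, by monotonicity of the schedule. In episode $t$, action $b$ is played and pays a positive amount with conditional probability at least $\varepsilon_t(1-q_b)/2$. In both cases,

$$\Pr(G)\ge1-e^{-(1-q_b)/4}.$$

Let $k$ be the largest integer such that

$$\frac{6\,q_g^{-(k+1)}}{(1-q_g)\,n}\le\frac1{256},$$

and put $r=q_b^{-(k-d)}/256$. For $n_0$ large we have $k>d$. Also, $q_g^{-k}$ is at least a constant multiple of $n$, so $r$ is at least a constant multiple of $n^\rho$. Conditional on $G$, the following three bounds hold.

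1. With probability at least $1/64$, there is no exploration in the second half. Indeed, $\varepsilon_t\le6/n\le1/2$ there, so $1-\varepsilon_t\ge4^{-\varepsilon_t}$, and the mass is below 3.
2. With probability at most $1/256$, action $g$ is played at least $n/6$ times in the second half without $k+1$ consecutive losses there. This follows from (F4) and Markov's inequality.
3. With probability at most $1/256$, action $b$ reaches level $k$ within $r$ plays from $\sigma$. This would require $k-d$ consecutive losses, and the union bound gives $rq_b^{k-d}=1/256$.

Thus, with conditional probability at least $1/128$, the first event occurs and the other two do not. On this event, either $b$ is played at least $n/6$ times in the second half, or $g$ suffers $k+1$ consecutive losses there. In the latter case, the last of those plays is greedy and is made at level at least $k$. By (F3), $b$ then has level at least $k$, so it has been played more than $r$ times since $\sigma$. In both cases the window contains at least $\min\{n/6,r\}$ plays of $b$. This proves the claim.

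Let the windows have lengths $m_j$. For $\rho=1$ we are done, since $\Gamma_1(T)=T=\sum_jm_j$. For $\rho<1$, Hölder's inequality bounds the sum of $\varepsilon_t^{1-\rho}$ over window $j$ by $3m_j^\rho$. Moreover, $\sum_{t\le T}t^{\rho-1}\le T^\rho/\rho\le\sum_jm_j^\rho/\rho$. Therefore $\Gamma_\rho(T)\le(3+1/\rho)\sum_jm_j^\rho$, and the result follows. □

**Proof of Proposition 2.** The lottery has mean one. Whatever the others do, redeeming gives a loss with probability $1-1/R$ and staying with probability $1-\theta$. Positive payoffs lie in a fixed finite set. The efficient action has the smaller loss probability, so both parts of Proposition 1 apply with $\rho=\rho(\theta,1/R)$.

If exploration is summable, then $\sum_m\mathbb E M_{2^m}/2^m<\infty$, so $M_{2^m}/2^m\to0$ almost surely. Since $M_T$ is nondecreasing, $M_T/T\to0$. □

**Proof of Proposition 3.** *Sufficiency.* Under (1), $s(\theta,w)$ is strictly decreasing in $\theta$ and lies in $(0,1)$. In particular, $0<p<1$. If $\theta>\theta_0$, apply Proposition 1(i) with $g$ equal to staying, $q_g=\max_ws(\theta,w)$ and $q_b=p$. If $\theta<\theta_0$, apply it with $g$ equal to redeeming, $q_g=p$ and $q_b=\min_ws(\theta,w)$.

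*Necessity.* Take $\varepsilon_t\equiv0$, so that the learner's action is determined by the past. Fix $w'$ and $w''$. The others can arrange that $w'$ of them redeem whenever she redeems, and that $w''$ of them redeem whenever she stays. Her loss probabilities are then the constants $p(w')$ and $s(\theta,w'')$.

Let $x$ be the loss probability of the correct action $g$, and $y$ that of the mistaken action $b$. We show that implementation fails if $x\ge y$.

* If $y=0$, take $Q_1(g)<Q_1(b)=\pi_-$. She then plays $b$ forever.
* If $0<y<1$, Proposition 1(ii) with $q_g=q_b=y$ gives $\mathbb E M_T\ge cT$ for large $T$.
* If $y=1$, every play is a loss. By (F1) and (F3), the two levels eventually differ by at most one, so each action has frequency $1/2$.

Hence $s(\theta,w'')<p(w')$ for $\theta>\theta_0$, and $s(\theta,w'')>p(w')$ for $\theta<\theta_0$. Since $s$ is affine in $\theta$, it has negative slope and satisfies $s(\theta_0,w'')=p(w')$. This holds for all $w'$ and $w''$, which gives (1).

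*The lower bound.* Put $u=-\log(1-\theta)$ and $u_0=-\log(1-\theta_0)$. For each $w$, the function

$$\varphi(u)=-\log s(\theta,w)=-\log\big(s_1(w)+(s_0(w)-s_1(w))e^{-u}\big)$$

is concave, with $\varphi(0)\ge0$. Hence $\varphi(u)/u$ is nonincreasing. Also $\varphi(u_0)=-\log p$.

With $\rho=\rho(\theta,\theta_0)$, it follows that $s(\theta,w)\ge p^{1/\rho}$ for $\theta>\theta_0$ and that $s(\theta,w)\le p^\rho$ for $\theta<\theta_0$. Apply Proposition 1(ii) with $(q_g,q_b)=(p^{1/\rho},p)$ in the first case and $(q_g,q_b)=(p,p^\rho)$ in the second. □

**Proof of Corollary 1 and of (2).** For (i), apply Proposition 1(i) with $b$ equal to staying, $q_b=1-\theta$, and any $q_g\in(0,q_b)$.

For (ii), condition (1) says that the redemption payoff is positive with probability $1/R$. Its mean given that it is positive is therefore $R$, and Jensen's inequality gives the claim.

For (iii), take $0<p\le\min\{\eta/2,1-\theta_0\}$. Pay redeemers zero with probability $p$, and $1/(1-p)$ otherwise. In default, pay stayers zero with probability $p/(1-\theta_0)$, and $\eta$ otherwise. Leave their payoff unchanged when the project succeeds. Condition (1) holds. The expected absolute changes are $2p$ for redeemers and at most $\eta$ for stayers.

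For (2), write $s(\theta,w)=s_1(w)+(1-\theta)(s_0(w)-s_1(w))$. When $\theta>\theta_0$, condition (1) implies that this is at least $p(1-\theta)/(1-\theta_0)$. Apply Proposition 1(ii) with this value as $q_g$ and with $q_b=p$. □

The next lemma is the classical inequality cited in Section II. We include its short proof.

**Lemma A2:** *Let $\Pr_q$ be the law of finitely many independent trials, each a loss with probability $q$. Let $F$ be an event that remains true when further trials are turned into losses. Then $\Pr_{q^\nu}(F)\le\Pr_q(F)^\nu$ for $\nu\ge1$.*

**Proof of Lemma A2.** Use induction on the number of trials. The case of no trials is trivial. Let $x\ge y$ be the conditional $\Pr_q$-probabilities of $F$ given that the last trial is, and is not, a loss. By the induction hypothesis,

$$\Pr\nolimits_{q^\nu}(F)\le y^\nu+(qx)^\nu-(qy)^\nu\le\big(y+q(x-y)\big)^\nu=\Pr\nolimits_q(F)^\nu .$$

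The second inequality holds because the increment of the convex function $z^\nu$ over an interval of length $q(x-y)$ is at least as large starting from $y$ as from $qy$. □

**Proof of Proposition 4.** *Part (i).* Both actions pay $R$ or zero. The probabilities of $R$ are $\theta$ and $\theta_1$, whatever the others do.

*Part (ii).* Implementation follows from Proposition 3. For the bound, divide all payoffs and values by $R$, and take $U=1$. Let $g$ be the correct action, and put $q=q_b=1-\min\{\theta,\theta_1\}$ and $\rho=\rho(\theta,\theta_1)$. The successive payoffs from $g$ are independent Bernoulli variables with loss probability $q^{1/\rho}$. Those from $b$ are independent with loss probability $q$.

Let $\xi_1,\xi_2,\dots$ be independent, equal to 0 with probability $q$ and to 1 otherwise. Define

$$Y=\sum_{j\ge1}\alpha(1-\alpha)^{j-1}\xi_j,\qquad v_k=\Pr\big(Y\le(1-\alpha)^k\big).$$

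Let $D$ be the level of $\alpha$. Then $D\le\alpha^{-1}\log(1/\alpha)$ and $(1-\alpha)^{D+1}<\alpha$. Write $Y=\alpha\xi_1+(1-\alpha)Y'$, where $Y'$ is a copy of $Y$ independent of $\xi_1$. This shows that

$$v_{k+1}\ge qv_k\ \text{ for all }k,\qquad v_{k+1}=qv_k\ \text{ for }k\ge D. \tag{A4}$$

*Step 1: the level of $g$.* Let $y\ge1/R$ be the initial value of $g$, and put

$$Y_i=\sum_{j\le i}\alpha(1-\alpha)^{j-1}\xi_j+(1-\alpha)^iy .$$

By Lemma A2, $\Pr(K_i\ge k)\le\Pr(Y_i\le(1-\alpha)^k)^{1/\rho}$.

The variable $Y$ is obtained from $Y_i$ by replacing $y$ with an independent copy of $Y$. Hence $v_k\ge\Pr(Y_i\le(1-\alpha)^k)\Pr(Y\le y)$. By Markov's inequality, $\Pr(Y>y)\le R(1-q)\le1/(1+\lambda)$. With $\kappa=\lambda/(1+\lambda)$, we obtain

$$\Pr(K_i\ge k)\le(v_k/\kappa)^{1/\rho}.$$

*Step 2: the waiting time for $b$.* Let $m=2D+2$, and first take $k\le D$. Then $(1-\alpha)^m\le\alpha(1-\alpha)^{k+1}$. After $m$ plays from any value, the value of $b$ is stochastically at most $Y+(1-\alpha)^m$. It is therefore at most $(1-\alpha)^{k+1}$ with probability at least $v_{k+2}\ge q^2v_k$. Repeating blocks of $m$ plays, the expected number of plays until the level exceeds $k$ is at most $m/(q^2v_k)$.

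For $k>D$, divide the plays into attempts. Each attempt waits until the level exceeds $D$, and then continues until the level exceeds $k$ or a positive payoff occurs. An attempt takes at most $m/(q^2v_D)+1/(1-q)$ plays in expectation. It succeeds with probability at least $q^{k-D}$, which equals $v_k/v_D$ by (A4). For every $k$, we may therefore take

$$h_k=\frac{\Lambda}{v_k},\qquad \Lambda=\frac{m}{q^2}+\frac1{1-q}.$$

By Step 1, condition (A1) holds with $H=\Lambda/\kappa$. Since $m\le2\alpha^{-1}\log(e/\alpha)$, Lemma A1 gives the stated bound.

*Part (iii).* The difference $(Q_t(g)-Q_t(b))/R$ is a vanishing initial term plus a weighted sum of independent variables in $[-1,1]$, each with mean $|\theta-\theta_1|$. The weights $\alpha(1-\alpha)^j$ have a sum tending to one, and their squares sum to at most $\alpha$. Hoeffding's inequality gives the claim. □

**Proof of Proposition 5.** Take $U\ge R$, and continue to call the replaced payoffs losses. Let $g$ be the efficient action, with $q_g$ and $q_b$ as in the lottery contract. A loss now raises a level by at most one, so (A3) still holds. After $m$ consecutive losses, a value is at most $U(1-\alpha)^m+f$.

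Let $k_f$ be the largest integer with $U(1-\alpha)^{k_f+1}\ge2f$. Since $q_g=(1-\alpha)^\gamma$, we have $q_g^{k_f}\le Cf^\gamma$. Let $k\ge0$ be the largest integer with $q_g^k\ge\varepsilon$. If $k>k_f$, then $\varepsilon\le Cf^\gamma$ and the bound is trivial. Assume therefore that $k\le k_f$.

Choose $m_0$ with $(1-\alpha)^{m_0}\le1/2$. For $j\le k_f$, a streak of $j+1+m_0$ losses takes the level above $j$. By (F4), $h_j=q_b^{-(j+1+m_0)}/(1-q_b)$ is a valid waiting-time bound for these $j$.

Repeat Steps 1 and 2 in the proof of Lemma A1 with $J=\{1,\dots,T\}$. When $K_i>k_f$, replace $2h_{K_i}$ by $2/\varepsilon$, which bounds the expected time until the next play of $g$. Using (A3), we obtain

$$\limsup_T\frac{\mathbb E M_T}{T}\le\varepsilon+\varepsilon h_k+3\sum_{k<j\le k_f}h_jq_g^{j-d}+\Big(h_k+\frac2\varepsilon\Big)q_g^{k_f+1-d}.$$

Here $h_k\le C\varepsilon^{-\rho}\le C/\varepsilon$. Since $q_g^{k+1}<\varepsilon$, the sum is at most $C(q_g/q_b)^{k+1}\le C\varepsilon^{1-\rho}$. The last term is at most $Cf^\gamma/\varepsilon$. □
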